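# Feasible Action Search from a Zero-Margin Action: Near-Tight Safety Costs for a Fixed Number of Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

In feasible action search (FAS), a learner uses noisy observations of $\Phi_*a$ to find an action whose margin for $m$ unknown constraints $\Phi_*a\ge0$ is close to the optimal margin $M_*$. Its safety cost is the total violation incurred on the way. Gangrade et al. (2025) bound this cost by $\widetilde O(d^3/M_*)$ at constant accuracy.

We determine the minimax safety cost on *every* origin-symmetric convex domain, for $M_*>0$ and any fixed $m$, up to logarithmic factors. With one constraint it is $\sqrt d/M_*$. With two or more it is $\beta/M_*$, where $\beta\in[\sqrt d,d]$ is the 1-summing constant of the norm dual to the domain. This is of order $\sqrt d$ for the ball and the box, and $d$ for the $\ell_1$ ball. For fixed $m$, our method stops in $\widetilde O(d^2/\varepsilon^2M_*^2)$ rounds at relative accuracy $\varepsilon$.

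If the origin is only an interior point, the worst-case cost for fixed $m\ge2$ is $\widetilde\Theta(d^{3/2}/M_*)$. If it may lie on the boundary, the worst-case cost is $\widetilde\Theta(d^2/M_*)$. The lower bounds hold for Gaussian noise and small margins, even with unlimited time.

## 1. Introduction

Methods for safe linear bandits (SLBs) that never violate their constraints must be given an action with a positive safety margin. Gangrade, Pacchiano, Scott and Saligrama (2025) introduced the FAS problem to account for the cost of finding one. Their method, FAST, finds an action with margin $(1-\varepsilon)M_*$ in $\widetilde O(d^3/\varepsilon^2M_*^2)$ rounds, at safety cost $\widetilde O(d^3/M_*+d^{5/2}/\varepsilon M_*)$. They compare the stopping time with a lower bound, but give none for the safety cost.

One of their motivating observations is that a null action, such as giving no dose, is safe but may have no margin. In their model $\Phi_*a\ge0$, the origin is exactly such an action. Playing it returns pure noise, and the regret bounds of SLB methods are vacuous when started from it. We show that it can nevertheless make the search much cheaper, and that the geometry of the domain around it decides by how much.

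**Our Contributions.** The table gives $M_*$ times the minimax safety cost, up to logarithmic factors, for convex domains containing the origin. Each entry is both an upper and a lower bound.

| Domain $\mathcal A$ | $m=1$ | fixed $m\ge2$ | $m\ge d$ |
|---|---|---|---|
| each origin-symmetric domain | $\sqrt d$ | $\beta(\mathcal A)$ | $d^2$ |
| in particular, the $\ell_p$ ball | $\sqrt d$ | $d^{\max(1/2,\,1/p)}$ | $d^2$ |
| worst domain with $0$ in its interior | $\sqrt d$ | $d^{3/2}$ | $d^2$ |
| worst domain containing $0$ | $d^2$ | $d^2$ | $d^2$ |

The first row is the main result. On the ball or the box, with fixed $m$, the factor $d^3$ can be improved to $\sqrt d$ and no further, while the stopping time bound improves by a factor of $d$. None of our safety cost bounds depends on $\varepsilon$. The table also shows a dependence on $m$ that earlier bounds do not reveal: on the $\ell_1$ ball, a second constraint multiplies the cost by about $\sqrt d$.

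The results have three limitations. They do not cover nonzero constraint levels or infeasible instances, both of which FAST handles. For growing $m<d$, our bounds differ by a polynomial in $m$. Finally, we bound rounds and safety cost, and make no claim about computation.

**Technical Novelty.** A low-regret method pays for violations while learning in all $d$ dimensions. Our method on symmetric domains pays only in $\widetilde O(m)$ dimensions. It draws $\widetilde O(m)$ random actions with heavy-tailed weights, whose convex hull keeps about a $1/\beta$ fraction of the margin. Once it has found a strictly safe action there, all further exploration is safe.

The matching lower bound uses two constraints, $\theta+w$ and $\theta-w$, with $w$ large and unknown. The learner pays for its error in predicting $w^\top a_t$, but needs information about $\theta$. A potential argument shows that the exchange rate between the two is $\beta$.

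### 1.1. Related Work

**Feasibility Testing and Search.** The closest work is that of Gangrade et al. (2025). They note that the test of Gangrade et al. (2024) can solve FAS in $\widetilde O(d^2/\varepsilon^2M_*^2)$ rounds if computation is ignored. The latter paper proves an $\Omega(d/M_*^2)$ lower bound on the number of samples. Das et al. (2026) study asymptotic stopping times for identifying safe near-optimal policies over finitely many arms. We know of no earlier domain-by-domain characterisation of the safety cost. For $m=1$, this cost is a satisficing regret in the sense of Feng et al. (2024).

**Value Estimation.** Maiti et al. (2026) estimate the norm of a linear bandit parameter with a number of samples linear in $d$; see also arXiv:2612.11476. Our Lemma 8 is in this spirit, and we claim no novelty for its sample count.

**Tools.** Lemma 5 combines phased elimination with optimal designs (Lattimore et al., 2020) and exploration near a safe action (Amani et al., 2019). Margin-preserving random projections go back to Arriaga & Vempala (1999), and our weights imitate the Cauchy sketches of Indyk (2006). The determinant argument in Lemma 7 is familiar from online row sampling (Cohen et al., 2016). The constant $\beta$ was studied by Gordon (1969). The $d^2$ entries of the table adapt standard arguments (e.g. Dani et al., 2008), and are included to show where the savings end.

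## 2. Problem Definition and Background

**Notation.** We write $\|v\|_V^2=v^\top Vv$, and $\Delta^m$ for the simplex. $\widetilde O$ hides polylogarithmic factors in $d,m,1/\delta,1/\varepsilon,1/M_*$ and in the parameters of subroutines.

**Setup.** The known domain $\mathcal A\subset\mathbb R^d$ is compact and convex, has nonempty interior, and contains $0$. It is *symmetric* if $\mathcal A=-\mathcal A$. The matrix $\Phi_*\in\mathbb R^{m\times d}$ is unknown. The margin
$$M(a)=\min_{\lambda\in\Delta^m}\lambda^\top\Phi_*a$$
is positively homogeneous and superadditive. We assume $M_*:=\max_{\mathcal A}M=M(a_*)>0$.

In round $t$, the learner plays $a_t\in\mathcal A$ and observes $\Phi_*a_t$ plus noise. Let $\mathfrak G_t$ be generated by the learner's randomness and the feedback before round $t$. At a stopping time $\tau$, the learner outputs $a_{\mathsf{out}}\in\mathcal A$ and $M_{\mathsf{out}}$. The output is *valid* if
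$$M(a_{\mathsf{out}})\ge M_{\mathsf{out}}\ge(1-\varepsilon)M_*,$$
where $\varepsilon\in(0,1)$. The safety cost is $\mathbf S_\tau$, where $\mathbf S_n=\sum_{t\le n}(-M(a_t))_+$.

**Standard Assumptions.** Actions and rows of $\Phi_*$ have Euclidean norm at most one. The noise is conditionally centred and 1-subGaussian.

### 2.1. Background

**Lemma 1** (Kiefer & Wolfowitz, 1960; Todd, 2016; see Lattimore et al., 2020, §4). *Let $Q$ be a compact set spanning a $k$-dimensional space. There is a law $\pi$ on $Q$ such that $G=\mathbb E_\pi bb^\top$ satisfies $\|a\|_{G^{-1}}^2\le k$ on $Q$, with equality $\pi$-almost surely. If only $\|a\|^2_{G^{-1}}\le2k$ is required, $\widetilde O(k)$ support points suffice.*

The second claim passes from finite to compact sets by taking limits. We call such a sparse law a *design* of $Q$. If it has atoms $b_j$ and weights $p_j$, put $x_j(a)=p_jb_j^\top G^{-1}a$. By Cauchy–Schwarz, for all $a\in Q$ and all $\theta$,
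$$a=\sum_jx_j(a)b_j,\qquad \|x(a)\|_1\le\sqrt{2k},\qquad(\theta^\top a)^2\le2k\,\mathbb E_\pi(\theta^\top b)^2.\tag{1}$$

**Lemma 2** (Haussler & Welzl, 1987; Blumer et al., 1989). *For any law on $\mathbb R^m$, with probability at least $1-\delta'$, a sample of size $O\big(p^{-1}(m\log(2/p)+\log(1/\delta'))\big)$ meets every halfspace of mass at least $p$.*

**Definition 3.** *For symmetric $\mathcal A$, let $h(\theta)=\max_{a\in\mathcal A}\theta^\top a$, and define $\beta=\beta(\mathcal A)$ by*
$$\frac1\beta=\max_{\pi}\ \min_{h(\theta)=1}\ \mathbb E_{b\sim\pi}|\theta^\top b|,$$
*where $\pi$ ranges over laws on $\mathcal A$. Let $\pi_1$ be a maximiser.*

By Pietsch's domination theorem, $\beta$ is the 1-summing norm of the identity on $(\mathbb R^d,h)$. We only need the following facts, proved in §A.1.

**Lemma 4.** *For symmetric $\mathcal A$, there are symmetric laws $\rho_1,\rho_2$ on $\{h=1\}$ such that for all $a\in\mathcal A$,*
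$$\mathbb E_{\phi\sim\rho_1}|\phi^\top a|\le1/\beta,\qquad\mathbb E_{\phi\sim\rho_2}(\phi^\top a)^2\le1/d.$$
*Further, $\sqrt d\le\beta\le d$. For any multiple of the $\ell_p$ ball, $1\le\beta/d^{\max(1/2,1/p)}\le\sqrt2$.*

**Measurements.** To *measure* an action $b$ to accuracy $\xi\le2$, as the $n$th measurement of a run, play it $\lceil2\xi^{-2}\log(8mn^2/\delta)\rceil$ times and average the feedback. This estimates $\Phi_*b$ to $\ell_\infty$ error $\xi$, except with conditional probability $\delta/4n^2$. The $n$th batch of random points drawn by a method is also allowed failure probability $\delta/4n^2$.

With probability at least $1-\delta$, nothing fails. All claims about our methods in §3 and §A are made under this event. The methods make polynomially many measurements, so each measurement takes $\widetilde O(\xi^{-2})$ rounds.

## 3. Feasible Action Search via Sketching

A *$\gamma$-anchor* is an action of $\mathcal A$ known to have margin at least $\gamma>0$. Our methods incur safety cost only in obtaining an anchor. In §3.1 we show that an anchor suffices, in §3.2 we find one cheaply, and in §3.3 we enlarge its margin quickly. The bounds are assembled in §3.4.

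### 3.1. Fitting the Constraints on a Subdomain

**Lemma 5.** *Let $P\subset\mathcal A$ be compact and convex, contain $0$, and have dimension at most $k$. For $\eta\in(0,1]$, a procedure $\mathrm{FIT}(P,\eta)$ returns a linear map $\hat\Phi$, an action $\hat a\in P$ and a number $v$ such that*
$$\|(\hat\Phi-\Phi_*)a\|_\infty\le\tfrac14\max(\eta,-M(a))\quad\text{for all }a\in P,\tag{2}$$
$$M(\hat a)\ge v\ge\max_PM-\eta/2.\tag{3}$$
*It takes $\widetilde O(k^2/\eta^2)$ rounds at safety cost $\widetilde O(k^2/\eta)$. Given a $\gamma$-anchor, it instead takes $\widetilde O(k^2/\min(\eta,\gamma)^2)$ rounds at zero safety cost.*

The proof is in §A.2. Given a $\gamma$-anchor, we *finish* by running the anchored $\mathrm{FIT}(\mathcal A,\varepsilon\gamma)$ and returning $(\hat a,v)$. Since $\gamma\le M_*$, this output is valid by (3). Finishing takes $\widetilde O(d^2/\varepsilon^2\gamma^2)$ rounds at zero cost.

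### 3.2. The Harmonic Sketch

Let $\mathcal A$ be symmetric, and let $H=\sum_{j\le2d}1/j$. For a law $\pi$ on $\mathcal A$, draw independent $b_j\sim\pi$ and uniform signs $\epsilon_j$, and set
$$Z=\frac1H\sum_{j=1}^{2d}\frac{\epsilon_jb_j}j\in\mathcal A.$$
A *$k$-sketch* of $\pi$ is the convex hull of $0$ and $k$ independent copies of $Z$. Let $\pi_2$ be a design of $\mathcal A$.

**Lemma 6.** *A $k$-sketch of $\pi$ contains an action with margin at least $uM_*/H$ in each of the following cases.*

*(a) $\pi=\pi_1$, $u=1/(2\beta)$, and $k$ is a suitable $\widetilde O(m)$.*

*(b) $\pi=\pi_2$, $1/(2d)\le u\le1/(2\sqrt d)$, and $k$ is a suitable $\widetilde O(mdu)$.*

*Proof.* Fix $\theta$ with $h(\theta)=1$, and let $X=\theta^\top b$ for $b\sim\pi$. Since $|X|/u\le2d$,
$$q:=\sum_{j\le2d}\mathbb P(|X|\ge ju)=\mathbb E\lfloor|X|/u\rfloor.$$
With probability at least $1-e^{-q}$, some $j$ has $|\theta^\top b_j|/j\ge u$. Condition on the $b_j$ and fix such an index. Its signed term is positive with probability $1/2$. Independently, the sum of the other terms is nonnegative with probability at least $1/2$. Hence
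$$\mathbb P(\theta^\top Z\ge u/H)\ge\min(1,q)/8.$$
In case (a), $q\ge\mathbb E|X|/u-1\ge1$. In case (b), using $|X|\le1$ and (1),
$$q\ge\frac{\mathbb E\big[|X|\mathbb 1\{|X|\ge u\}\big]}{2u}\ge\frac{\mathbb EX^2-u^2}{2u}\ge\frac1{8du}.$$

Every $\lambda\in\Delta^m$ has $h(\Phi_*^\top\lambda)\ge M_*$. So, under the law of $\Phi_*Z$, the halfspace $\{z:\lambda^\top z\ge uM_*/H\}$ has mass at least $1/8$ in case (a), and $1/(64du)$ in case (b). By Lemma 2, the sample meets all of these halfspaces. For the sketch $P$, the minimax theorem now gives
$$\max_PM=\min_\lambda\max_{a\in P}\lambda^\top\Phi_*a\ge uM_*/H.\qquad\square$$

### 3.3. Amplifying the Margin

Lemmas 5 and 6(a) already give safety cost $\widetilde O(m^2\beta/M_*)$. However, finishing from so weak an anchor would take about $d^2\beta^2/\varepsilon^2M_*^2$ rounds. The next lemma, proved in §A.3, avoids this by using the fact that $\Phi_*$ has rank at most $m$.

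**Lemma 7.** *Let $\mathcal A$ be symmetric and $\mu\in(0,1]$. Given a $\gamma$-anchor, a procedure $\mathrm{AMPLIFY}(\mu)$ either rejects or returns a $\mu/4$-anchor. It does not reject if $\mu\le M_*$. It takes $\widetilde O(m^2d/\gamma^2+m^3d^2/\mu^2)$ rounds at zero safety cost.*

For one constraint, and for asymmetric domains, we find the first anchor in a different way (§A.4).

**Lemma 8.** *Let $\pi$ be a law on $\mathcal A$ and $\sigma\in(0,1]$. A procedure $\mathrm{SCAN}(\pi,\sigma)$ plays $\widetilde O(m/\sigma^2)$ rounds in the support of $\pi$. It either rejects or returns $y\in\mathrm{conv}(\mathcal A\cup-\mathcal A)$ with $M(y)\ge\sigma/4$. It does not reject if*
$$\bar\sigma^2:=\min_{\lambda\in\Delta^m}\mathbb E_\pi(\lambda^\top\Phi_*b)^2\ge\sigma^2.$$
*If $m=1$, its safety cost is $\widetilde O(\bar\sigma/\sigma^2+1/\sigma)$.*

### 3.4. Stopping Time and Safety Cost Bounds

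> **Algorithm 1** (symmetric $\mathcal A$). For $\mu=1,\frac12,\frac14,\dots$, run the following trial. A rejection moves on to the next $\mu$.
>
> 1. Set $u=1/(2\beta)$. Draw the sketch $P$ of Lemma 6(a), and run $\mathrm{FIT}(P,u\mu/H)$. Reject if $v<u\mu/(2H)$. Otherwise keep $\hat a$ as the anchor.
> 2. While $u\le1/(4\sqrt d)$, double $u$ and do the same with the sketch of Lemma 6(b), giving FIT the current anchor.
> 3. Run $\mathrm{AMPLIFY}(\mu)$.
> 4. Finish from the resulting $\mu/4$-anchor.

**Theorem 9.** *Let $\mathcal A$ be symmetric. There is a learner, not knowing $M_*$, that with probability at least $1-\delta$ returns a valid output with*
$$\mathbf S_\tau=\widetilde O\left(\frac{m^2\beta}{M_*}\right),\qquad\tau=\widetilde O\left(\frac{m^3d^2}{M_*^2}+\frac{d^2}{\varepsilon^2M_*^2}\right).$$
*If $m=1$, the first bound improves to $\widetilde O(\sqrt d/M_*)$.*

*Proof.* Use Algorithm 1. Accepted anchors have the claimed margins in every trial, by (3) and Lemma 7, so any output is valid. If $\mu\le M_*$, then Lemmas 5–7 show that no step rejects. Thus every trial has $\mu>M_*/2$.

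Step 1 costs $\widetilde O(m^2\beta/\mu)$, and the other steps cost nothing. Step 1 takes $\widetilde O(m^2\beta^2/\mu^2)$ rounds, and $\beta\le d$. Each iteration of Step 2 has an anchor of margin $u\mu/(4H)$, and so takes
$$\widetilde O\big((mdu)^2/(u\mu)^2\big)=\widetilde O(m^2d^2/\mu^2)$$
rounds. Step 2 ends with an anchor of margin at least $\mu/(8H\sqrt d)$, so Step 3 takes $\widetilde O(m^3d^2/\mu^2)$ rounds. Step 4 takes $\widetilde O(d^2/\varepsilon^2\mu^2)$ rounds. Summing over $\mu$ gives the bounds.

If $m=1$, first run $\mathrm{SCAN}(\pi_2,\sigma)$ for $\sigma=1,\frac12,\dots$ until it accepts. Every $\sigma$ used exceeds $\bar\sigma/2$, and $\bar\sigma\ge M_*/\sqrt{2d}$ by (1). This stage therefore costs $\widetilde O(\sqrt d/M_*)$, takes $\widetilde O(d/M_*^2)$ rounds, and gives an anchor of margin at least $M_*/(8\sqrt{2d})$. Now run Algorithm 1 from this anchor, omitting Steps 1 and 2. $\square$

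Without symmetry, the following bounds are proved in §A.5.

**Theorem 10.** *In each case below, some learner returns a valid output and satisfies the stated bounds with probability at least $1-\delta$.*

*(a) If $0$ is interior to $\mathcal A$, then $\mathbf S_\tau=\widetilde O(\sqrt m\,d^{3/2}/M_*)$. This improves to $\widetilde O(\sqrt d/M_*)$ if $m=1$. Further, $\tau=\widetilde O((md+\kappa^2d^3/\varepsilon^2)/M_*^2)$, where $\kappa\ge1$ satisfies $-\mathcal A\subset\kappa\mathcal A$. The safety cost bounds do not depend on $\kappa$.*

*(b) For any $\mathcal A\ni0$, $\mathbf S_\tau=\widetilde O(d^2/M_*)$ and $\tau=\widetilde O(d^2/\varepsilon^2M_*^2)$.*

**No Dependence of $\mathbf S_\tau$ on $\varepsilon$.** The accuracy enters only the finishing step, which is safe. The safety cost bounds are therefore free of $\varepsilon$, even in their logarithmic factors.

## 4. Lower Bounds on the Safety Cost

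In this section the noise is standard Gaussian, independent across rounds and constraints.

**Definition 11.** *The pair $(\mathcal A,m)$ has* price at least $C$ *if the following holds for all sufficiently small $\mu>0$. For every learner, there is an instance on $\mathcal A$ with at most $m$ constraints and $M_*\ge\mu$ on which*
$$\mathbb P\big(\tau<\infty,\ M(a_{\mathsf{out}})>0,\ \mathbf S_\tau<C/\mu\big)<0.8.$$

Since $C/M_*\le C/\mu$, no learner can then guarantee a valid output and $\mathbf S_\tau<C/M_*$ with $\delta\le0.2$. The learner may know $\mu$ and take any number of rounds. How small $\mu$ must be may depend on $\mathcal A$.

Each of our priors is $\mu$ times a fixed law. For small $\mu$, all rows therefore have norm at most one with probability $0.99$. To prove price $\Omega(\mu L)$, it suffices to show the following two claims for constants $c_1,c_2>0$:

- $M_*\ge c_1\mu$ with prior probability at least $0.95$.
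- Averaged over the prior, $\mathbb P(\tau<\infty,M(a_{\mathsf{out}})>0,\mathbf S_\tau<c_2L)\le0.68$.

Indeed, some bounded instance with $M_*\ge c_1\mu$ then has success probability at most $0.68/0.94<0.8$.

### 4.1. A Sign-Flipping Lemma

Let $\theta,w$ be independent random vectors, with $\theta$ symmetric. The instance has either the two rows $\theta\pm w$, or the single row $\theta$, in which case we set $w=0$. In both cases
$$M(a)=\theta^\top a-|w^\top a|.$$
Let $\mathbb P$ be the joint law of the instance and the run. Let $\mathbb Q$ have the same prior, but with feedback generated as if $\theta=0$. Under $\mathbb Q$, $\theta$ is independent of $w$ and the run jointly.

Given $\mathfrak G_t$-measurable *charges* $s_t\in[0,L]$, define
$$\nu=\tau\wedge\inf\Big\{n:\sum_{t\le n}s_t\ge L\Big\},\qquad\text{so that}\quad\sum_{t\le\nu}s_t\le2L.\tag{4}$$

**Lemma 12.** *Suppose that*

*(i) $\mathbb Q\big(|w^\top a_t|+|\theta^\top a_t|<s_t/100\mid\mathfrak G_t\big)\le1/50$ on $\{t\le\nu\}$, and*

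*(ii) $\mathbb Q\big(m\sum_{t\le\nu}(\theta^\top a_t)^2>1/100\big)\le1/20$.*

*Then $\mathbb P(\tau<\infty,M(a_{\mathsf{out}})>0,\mathbf S_\tau<L/400)\le0.68$.*

The proof is in §B.1. To check (i), we use the fact that a Gaussian $Y$ with $\mathbb EY^2\ge s^2$ satisfies
$$\mathbb P(|Y|<us)\le2u\qquad(u\le1/4).\tag{5}$$
To see this, normalise $\mathbb EY^2=1$. Either the standard deviation is at least $1/2$, or $|\mathbb EY|>0.86$. In both cases the density on $[-\frac14,\frac14]$ is at most one.

### 4.2. Every Symmetric Domain

**Theorem 13.** *There is a universal $c>0$ such that, for every symmetric $\mathcal A$, the pair $(\mathcal A,1)$ has price at least $c\sqrt d$, and $(\mathcal A,2)$ has price at least $c\beta(\mathcal A)$.*

*Proof.* **One constraint.** Let $\phi\sim\rho_2$ and $\Sigma=\mathbb E\phi\phi^\top$, and draw $g\sim\mathcal N(0,\Sigma)$ independently. Set
$$\theta=\mu(\phi+g),\qquad s_t=\mu\|a_t\|_\Sigma\le\mu/\sqrt d,\qquad L=\sqrt d/(8000\mu).$$
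Condition (i) follows from (5) after conditioning on $\phi$. Condition (ii) follows from Markov's inequality, because
$$\mathbb E_{\mathbb Q}\sum_{t\le\nu}(\theta^\top a_t)^2=2\,\mathbb E_{\mathbb Q}\sum_{t\le\nu}s_t^2\le\frac{4L\mu}{\sqrt d}=\frac1{2000}.$$
Given $\phi$, choose $a\in\mathcal A$ with $\phi^\top a=1$. By (5), $M_*\ge|\theta^\top a|\ge\mu/40$ with probability at least $0.95$.

**Two constraints.** By the first part, we may assume $\beta\ge40$. Let $B=400\max\{\|\phi\|:h(\phi)=1\}$, and set
$$\theta=\mu\phi\ \text{ with }\phi\sim\rho_1,\qquad w\sim\mathcal N(0,\mu^2B^2I),\qquad L=\beta/(800\mu).$$
Under $\mathbb Q$, the posterior of $w$ given $\mathfrak G_t$ is Gaussian with precision
$$V_t=(\mu B)^{-2}I+2\sum_{r<t}a_ra_r^\top.$$
Take $s_t=\|a_t\|_{V_t^{-1}}$, which is at most $\mu B\le L$ for small $\mu$. Then (5) gives (i).

For (ii), concavity of the square root and Cauchy–Schwarz give
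$$\|\theta\|_{V_{t+1}}-\|\theta\|_{V_t}\le\frac{(\theta^\top a_t)^2}{\|\theta\|_{V_t}}\le|\theta^\top a_t|\,\|a_t\|_{V_t^{-1}}.\tag{6}$$
By Lemma 4, $\mathbb E_{\mathbb Q}[|\theta^\top a_t|\mid\mathfrak G_t]\le\mu/\beta$. Summing (6), and taking a monotone limit if $\nu=\infty$,
$$\mathbb E_{\mathbb Q}\|\theta\|_{V_{\nu+1}}\le\frac1{400}+\frac{2L\mu}\beta=\frac1{200}.$$
Since $\|\theta\|^2_{V_{\nu+1}}\ge2\sum_{t\le\nu}(\theta^\top a_t)^2$, Markov's inequality gives (ii).

It remains to check the margin. By the minimax theorem, $M_*=\min_{|y|\le1}h(\theta+yw)$. Choose $a_w\in\mathcal A$ with $w^\top a_w=h(w)$. Suppose that $h(\theta+yw)<\mu/4$ for some $y$. Then $|y|h(w)>3\mu/4$, and so $|\theta^\top a_w|>\mu/2$. As $a_w$ is independent of $\theta$, this has probability at most $2/\beta\le0.05$. $\square$

### 4.3. Asymmetric Domains and Many Constraints

**Theorem 14.** *There are universal $c>0$ and $d_0$ such that the following hold for $d\ge d_0$.*

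*(a) For some $\mathcal A$ with $0$ in its interior, $(\mathcal A,2)$ has price at least $cd^{3/2}$.*

*(b) For every $\mathcal A\ni0$ and $m\ge d_0$, $(\mathcal A,m)$ has price at least $c\min(m,d)^2$.*

*(c) For some $\mathcal A$ with $0$ on its boundary, $(\mathcal A,1)$ has price at least $cd^2$.*

The proofs are in §B.2 and §B.3.

**On Tightness.** Theorems 9, 10, 13 and 14 give every entry of the table in §1. For general $m$ on a symmetric domain, they place $M_*$ times the minimax cost between
$$\Omega\big(\beta+\min(m,d)^2\big)\qquad\text{and}\qquad\widetilde O\big(\min(m^2\beta,d^2)\big).$$
A polynomial dependence on $m$ in Theorem 9 is therefore necessary. We do not determine its exact form.

## 5. Implications for Low-Regret SLBs

Suppose that the learner also observes noisy rewards $\theta_*^\top a_t$, with $\|\theta_*\|\le1$. Let $\mathbf R_T$ be its regret against the best safe action. Given a $\gamma$-anchor, with high probability LC-LUCB plays only safe actions and has regret $\widetilde O(\sqrt{d^3T}/\gamma)$ (Pacchiano et al., 2024, Thm. 18, in the form used by Gangrade et al., 2025, §A.4). We use the two-phase scheme of Gangrade et al., with Theorem 9 at $\varepsilon=1/2$ as the first phase. That phase adds at most $2\tau$ to the regret, which gives the following.

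**Corollary 15.** *For symmetric $\mathcal A$ and constraints $\Phi_*a\ge0$ with $M_*>0$, a learner given no strictly safe action can ensure, with probability at least $1-\delta$,*
$$\mathbf R_T=\widetilde O\left(\frac{\sqrt{d^3T}}{M_*}+\frac{m^3d^2}{M_*^2}\right),\qquad\mathbf S_T=\widetilde O\left(\frac{m^2\beta}{M_*}\right).$$
*The first bound also hides logarithms of $T$. The second is independent of $T$.*

## 6. Conclusion

For a fixed number of homogeneous constraints on a symmetric domain, the safety cost of FAS is governed by $\sqrt d$ for one constraint, and by the 1-summing constant for more. Losing symmetry raises the worst-case cost to $d^{3/2}/M_*$, and losing interiority raises it to $d^2/M_*$. The exact dependence on a growing number of constraints remains open.

## A. Analysis of the Upper Bounds

### A.1. Proof of Lemma 4

The payoff $|\theta^\top a|$ is continuous on a product of compact sets, so the minimax theorem gives
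$$1/\beta=\min_\rho\max_{a\in\mathcal A}\mathbb E_{\phi\sim\rho}|\phi^\top a|,\tag{7}$$
where $\rho$ ranges over laws on $\{h=1\}$. Symmetrising a minimiser gives $\rho_1$.

Take the exact law $\pi$ of Lemma 1 for $\mathcal A$. Let $\rho_2$ be the law of $\phi=\pm G^{-1}b/d$, with $b\sim\pi$ and a uniform sign. Cauchy–Schwarz gives $|\phi^\top a|\le1$ on $\mathcal A$, with equality at $b$, so $h(\phi)=1$. Also
$$\mathbb E(\phi^\top a)^2=\|a\|^2_{G^{-1}}/d^2\le1/d.$$
By (7), $\beta\ge\sqrt d$. Conversely, $h(\theta)=1$ implies $1\le d\,\mathbb E_\pi(\theta^\top b)^2\le d\,\mathbb E_\pi|\theta^\top b|$, so $\beta\le d$.

Scaling does not change $\beta$, so consider the unit $\ell_p$ ball. Here $h(\theta)\le d^{(1/2-1/p)_+}\|\theta\|$. For $b$ uniform on $\{\pm d^{-1/p}\}^d$, Khinchin's inequality (Szarek, 1976) gives $\mathbb E|\theta^\top b|\ge d^{-1/p}\|\theta\|/\sqrt2$. This proves the upper bound. Taking $\phi$ to be a uniform coordinate vector in (7) gives $\beta\ge d^{1/p}$. $\square$

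### A.2. Proof of Lemma 5

FIT passes through the levels $\ell=2^j\eta$, from the one in $[1,2)$ down to $\eta$. It maintains compact convex sets $P_\ell\subset P$ such that
$$\{a\in P:M(a)\ge-\ell\}\subset P_\ell\subset\{a:M(a)\ge-2\ell\}.\tag{8}$$
At the top level, $P_\ell=P$ satisfies this. Every such $P_\ell$ contains $\min(1,\ell)P$, so it has the same span as $P$.

At level $\ell$, measure each atom $b_j$ of a design of $P_\ell$ to accuracy $\xi=\ell/(8\sqrt{2k})$, obtaining $\hat z_j$. Set $\hat\Phi a=\sum_jx_j(a)\hat z_j$, and let $\hat M(a)$ be the smallest entry of $\hat\Phi a$. By (1), $\hat\Phi$ has error at most $\ell/8$ on $P_\ell$. Hence
$$P_{\ell/2}:=\{a\in P_\ell:\hat M(a)\ge-3\ell/4\}$$
satisfies (8) at the next level.

Return the map $\hat\Phi$ from level $\eta$. It satisfies (2) whenever $M(a)\ge-\eta$. For any other $a\in P$, apply this to $\eta a/(-M(a))\in P$ and rescale.

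Let $\hat a$ maximise $\hat M$ over $P$, and set $v=\hat M(\hat a)-\eta/4$. If $M(\hat a)<-\eta$, then (2) would give $\hat M(\hat a)<0=\hat M(0)$, which is impossible. So the error is at most $\eta/4$ both at $\hat a$ and at a maximiser of $M$ over $P$. This proves (3).

Level $\ell$ takes $\widetilde O(k^2/\ell^2)$ rounds, each costing at most $2\ell$. Summing over levels gives the bounds without an anchor.

Given a $\gamma$-anchor $a_0$, put $\alpha=\min(1/2,\gamma/(4\ell))$. Instead of $b_j$, measure $a_0/2$ and $a_0/2+\alpha b_j$ to accuracy $\alpha\xi/2$, subtract, and divide by $\alpha$. Both actions lie in $\mathcal A$. Both are safe, since
$$M(a_0/2+\alpha b_j)\ge\gamma/2-2\alpha\ell\ge0.$$
The time bound follows from $\alpha\ell\ge\min(\eta,\gamma)/4$. $\square$

### A.3. Proof of Lemma 7

Every call to FIT below uses the given anchor, so the safety cost is zero. Let $b_1,\dots,b_N$ be the atoms of a design of $\mathcal A$, and set
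$$z_j=\Phi_*b_j,\qquad\xi=\frac\mu{8\sqrt{2d}},\qquad K=m\log_2(1+N/\xi^2),\qquad R=1+\sqrt K.$$

**Selecting representatives.** Start with $J=\varnothing$ and process $j=1,\dots,N$. We show inductively that $|J|\le K$. At step $j$, run $\mathrm{FIT}(P_j,\xi/R)$, where $P_j=\mathrm{conv}\{\pm b_i:i\in J\cup\{j\}\}$.

For $c\in\mathbb R^J$ with $\|c\|\le1$, the residual $r_c=b_j-\sum_{i\in J}c_ib_i$ lies in $RP_j$. So (2) gives
$$\|(\hat\Phi-\Phi_*)r_c\|_\infty\le\tfrac14\max(\xi,\|\Phi_*r_c\|_\infty).$$
There are two cases.

- If some such $c$ has $\|\hat\Phi r_c\|_\infty\le3\xi/2$, then $\|\Phi_*r_c\|_\infty\le2\xi$. Set $b_j'=\sum_ic_ib_i$.
- Otherwise, $\|\Phi_*r_c\|_\infty>\xi$ for all such $c$. Add $j$ to $J$ and set $b'_j=b_j$.

**Few representatives are selected.** Let $W=\xi^2I_m+\sum_{i\in J}z_iz_i^\top$ just before $j$ is added, and let $y=W^{-1}z_j$. Then
$$z_j=\sum_{i\in J}(z_i^\top y)z_i+\xi^2y,\qquad\sum_{i\in J}(z_i^\top y)^2+\|\xi y\|^2=z_j^\top W^{-1}z_j.$$
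If the last quantity were at most one, the coefficients $c_i=z_i^\top y$ would have $\|c\|\le1$ and $\|\Phi_*r_c\|_\infty\le\xi$. Hence it exceeds one, and adding $j$ at least doubles $\det W$. The determinant starts at $\xi^{2m}$ and is always at most $(\mathrm{tr}\,W/m)^m\le(\xi^2+N)^m$. Thus $|J|\le K$.

**Solving the reduced problem.** Define the linear map $\Pi a=\sum_jx_j(a)b'_j$. By (1),
$$\|\Phi_*(a-\Pi a)\|_\infty\le2\xi\sqrt{2d}=\mu/4\quad\text{for all }a\in\mathcal A.$$
Let $R'=R\sqrt{2d}$. Since each $b'_j\in R\mathcal A$, the set $P=\Pi\mathcal A/R'$ lies in $\mathcal A$. Its dimension is at most $K$.

Run $\mathrm{FIT}(P,\mu/(2R'))$, and write the returned action as $\Pi a'/R'$ with $a'\in\mathcal A$. Return $a'$ if $R'v\ge\mu/2$, and reject otherwise. On acceptance, $M(a')\ge R'v-\mu/4\ge\mu/4$. If $\mu\le M_*$, then (3) gives
$$R'v\ge M(\Pi a_*)-\mu/4\ge M_*-\mu/2\ge\mu/2,$$
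so the procedure accepts.

There are $N+1=\widetilde O(d)$ calls to FIT, each taking $\widetilde O(m^2/\gamma^2+m^3d/\mu^2)$ rounds. $\square$

### A.4. Proof of Lemma 8

Use the levels $\ell\in\{\sigma/2,\sigma,2\sigma,\dots\}\cap(0,1]$, and let $\Lambda$ be their number. At level $\ell$, draw $n_\ell=\widetilde O(m\ell^2/\sigma^2)$ points from $\pi$, enough for Lemma 2 with $p=\sigma^2/(11\Lambda\ell^2)$.

Measure each point $b$ to accuracy $\ell/4$, obtaining $\hat z$. The vectors $\pm\hat z-(\ell/4)\mathbf 1_m$ are entrywise lower bounds on $\Phi_*(\pm b)$. If some convex combination of all these vectors is at least $(\sigma/4)\mathbf 1_m$, return the same combination of the points $\pm b$. Otherwise reject. The time bound and the margin of the output are immediate.

Suppose that $\bar\sigma\ge\sigma$. Fix $\lambda\in\Delta^m$ and let $X=\lambda^\top\Phi_*b$. Since $|X|\le1$,
$$X^2\le\sigma^2/4+4\sum_\ell\ell^2\,\mathbb 1\{|X|\ge\ell\}.$$
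So some level has $\mathbb P(|X|\ge\ell)\ge3\sigma^2/(16\Lambda\ell^2)$. One of the halfspaces $\{z:\pm\lambda^\top z\ge\ell\}$ then has mass at least $p$, and is met by the sample. The corresponding lower-bound vector has inner product at least $\ell/2\ge\sigma/4$ with $\lambda$. This holds for every $\lambda$, so the required combination exists by the minimax theorem.

**One constraint.** Here we measure each point of level $\ell$ at the accuracies $\xi=2^i\ell/4$, from the one in $[1,2)$ down to $\ell/4$. As soon as $|\hat z|\ge3\xi$, we stop the whole procedure and return $\mathrm{sign}(\hat z)b$. Its margin is at least $2\xi\ge\sigma/4$. If this never happens, we reject. Any point with $|X|\ge\ell$ triggers the rule, so the acceptance guarantee is unchanged.

Accuracy $\xi$ is reached only if $|X|\le8\xi$. A point therefore costs
$$\widetilde O\big(|X|/\max(|X|,\ell)^2\big)\le\widetilde O\big(\ell^{-1}\min(1,|X|/\ell)\big).$$
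By Bernstein's inequality, the sum of $\min(1,|X|/\ell)$ over the batch is at most $2n_\ell\bar\sigma/\ell+\widetilde O(1)$. We include this event in the batch's failure budget. Thus each level costs $\widetilde O(\bar\sigma/\sigma^2+1/\sigma)$. $\square$

### A.5. Proof of Theorem 10

(a) If SCAN returns $y$, then $y/\kappa\in\mathcal A$ is a $\sigma/(4\kappa)$-anchor, from which we finish. Below, $\sigma=\Omega(M_*/\sqrt d)$, so finishing takes $\widetilde O(\kappa^2d^3/\varepsilon^2M_*^2)$ rounds. For $m=1$, use the scanning stage from the proof of Theorem 9, whose analysis did not use symmetry.

For general $m$, try $\mu=1,\frac12,\dots$, with $\eta=\mu\sqrt{d/m}$. If $\eta\ge1$, let $Q=\mathcal A$. Otherwise, run $\mathrm{FIT}(\mathcal A,\eta)$ and let $Q$ be its final set $P_\eta$. In both cases, by (8),
$$a_*\in Q\subset\{M\ge-2\eta\}.$$
Run SCAN on a design of $Q$, with $\sigma=\mu/\sqrt{2d}$. By (1), $\bar\sigma\ge M_*/\sqrt{2d}$, so it accepts once $\mu\le M_*$. A trial takes $\widetilde O(md/\mu^2)$ rounds and costs
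$$\widetilde O\left(\frac{d^2}\eta+\frac{\eta md}{\mu^2}\right)=\widetilde O\left(\frac{\sqrt m\,d^{3/2}}\mu\right).$$
Sum over the trials, all of which have $\mu>M_*/2$.

(b) Run $\mathrm{FIT}(\mathcal A,\mu)$ for $\mu=1,\frac12,\dots$ until $v\ge\mu/2$. By (3), this happens once $\mu\le M_*$. Then finish from the resulting $\mu/2$-anchor. The bounds follow from Lemma 5. $\square$

## B. Analysis of the Lower Bounds

### B.1. Proof of Lemma 12

The event in the conclusion is contained in
$$\mathsf F=\{\nu=\tau<\infty,\ \theta^\top a_{\mathsf{out}}>0\}\cup\{\nu<\tau,\ \mathbf S_\nu<L/400\}.$$

**Bound under $\mathbb Q$.** Call a round *cheap* if the event in (i) occurs. Let $\mathsf B$ be the event that cheap rounds up to $\nu$ carry total charge above $L/2$. By (i), (4) and Markov's inequality, $\mathbb Q(\mathsf B)\le0.08$.

The flip $\theta\mapsto-\theta$ preserves $\mathbb Q$, the run, and $\mathsf B$. We claim that outside $\mathsf B$, at most one of the two signs lies in $\mathsf F$. This is clear if $\nu=\tau$. If $\nu<\tau$, the total charge is at least $L$, so the safety costs under the two signs add up to at least
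$$\sum_{t\le\nu}\big(|w^\top a_t|+|\theta^\top a_t|\big)\ge L/200.$$
They cannot both be below $L/400$. Hence $\mathbb Q(\mathsf F)\le0.58$.

**Change of measure.** Work in the filtration $\mathfrak F_n$ generated by $\theta$, $w$ and $\mathfrak G_{n+1}$. Let $\nu'$ stop at $\nu$, or just before $m\sum_t(\theta^\top a_t)^2$ would exceed $1/100$, whichever comes first. This is a stopping time, and $\mathbb Q(\nu'<\nu)\le0.05$ by (ii).

On $\mathfrak F_{\nu'\wedge n}$, the chain rule gives $\mathrm{KL}(\mathbb Q\|\mathbb P)\le1/200$. By Pinsker's inequality, the total variation distance there is at most $0.05$. The event $\mathsf F'=\mathsf F\cup\{\nu'<\nu\}$ implies $\nu'<\infty$, and $\mathsf F'\cap\{\nu'\le n\}\in\mathfrak F_{\nu'\wedge n}$. Letting $n\to\infty$,
$$\mathbb P(\mathsf F)\le\mathbb Q(\mathsf F')+0.05\le0.68.\qquad\square$$

### B.2. Proof of Theorem 14(a)

Let $n=d-1$ be large, and take the cone
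$$\mathcal A=\{(x_0,x)\in\mathbb R\times\mathbb R^n:\ \|x\|\le x_0+1/n,\ x_0\le1/4\}.$$
It lies in the unit ball, has $0$ in its interior, and has $\|x\|\le1/2$ throughout. For a small constant $c$, put
$$\omega=1000\mu,\qquad B=\omega\sqrt n/4,\qquad L=cn^{3/2}/\mu.$$
Let $\theta=(0,\vartheta)$, with $\vartheta$ uniform on the sphere of radius $\mu$. Let $w=(B,g)$, with $g\sim\mathcal N(0,\omega^2I_n)$.

**Margin.** Split $\vartheta=\vartheta_\parallel+\vartheta_\perp$ along $g$. For large $n$, with probability at least $0.95$, we have $\|g\|\ge2B$ and $\|\vartheta_\parallel\|\le\mu/4$. In that case the action
$$a=\tfrac14\big(1,\ -Bg/\|g\|^2+\vartheta_\perp/(2\mu)\big)$$
lies in $\mathcal A$. It has $w^\top a=0$ and $\theta^\top a\ge\frac14(\frac{15}{32}-\frac18)\mu\ge\mu/12$.

**Charges.** Write $a_t=(x_{0,t},x_t)$. Under $\mathbb Q$, the posterior of $g$ is $\mathcal N(\hat g_t,V_t^{-1})$, where $V_t=\omega^{-2}I+2\sum_{r<t}x_rx_r^\top$. Take
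$$s_t=\min\Big(L,\ \sqrt{(Bx_{0,t}+\hat g_t^\top x_t)^2+\|x_t\|^2_{V_t^{-1}}}\Big).$$
Then (5) gives condition (i) of Lemma 12.

Let $\nu_1=\nu\wedge\inf\{t:\|\hat g_{t+1}\|>B/4\}$. For $t\le\nu_1$ and small $\mu$, the truncation at $L$ is inactive. These rounds are of two types.

- If $x_{0,t}\ge1/n$, then $\|x_t\|\le2x_{0,t}$, so $s_t\ge B\|x_t\|/4$. Hence $\omega\|x_t\|^2\le8s_t/\sqrt n$.
- Otherwise, $\|x_t\|\le2/n$ and $\|x_t\|_{V_t^{-1}}\le s_t$.

**The posterior mean stays small.** The martingale increment $\hat g_{t+1}-\hat g_t$ has conditional second moment
$$\mathrm{tr}(V_t^{-1}-V_{t+1}^{-1})\le2\|V_t^{-1}x_t\|^2\le2\omega^3\|x_t\|\,\|x_t\|_{V_t^{-1}}.$$
For both types this is at most $16\omega^3s_t/\sqrt n$, using $\|x_t\|_{V_t^{-1}}\le\omega\|x_t\|$ for the first. By (4) and Doob's inequality,
$$\mathbb Q(\nu_1<\nu)\le\frac{32\omega^3L/\sqrt n}{(B/4)^2}=O(c).$$

**Little is learned about $\vartheta$.** We apply (6) to $\vartheta$ and $x_t$, noting that $\|\vartheta\|_{V_t}\ge\|\vartheta\|_{V_1}=\mu/\omega$. For a round of the first type, the middle expression in (6) has conditional mean at most
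$$\mu\omega\|x_t\|^2/n\le8\mu s_t/n^{3/2}.$$
For the second type, the last expression in (6) has conditional mean at most $2\mu s_t/n^{3/2}$. Therefore
$$\mathbb E_{\mathbb Q}\|\vartheta\|_{V_{\nu_1+1}}\le1/1000+16c.$$
The probability in (ii) is thus at most $1/100+O(c)$, which is below $1/20$ for small $c$. Lemma 12 gives price $\Omega(n^{3/2})$. $\square$

### B.3. Proof of Theorem 14(b) and (c)

Let $k=\min(d-1,\lfloor(m-1)/2\rfloor)$. Choose a linear functional $x_0$ with maximum one on $\mathcal A$, and an interior point at which $x_0=1/2$. Choose $k$ independent functionals $x=(x^1,\dots,x^k)$ that vanish at this point. Scale them so that the image of $\mathcal A$ under $(x_0,x)$ contains $\{1/2\}\times[-1,1]^k$. Let $D=\max_{\mathcal A}\|x\|_\infty\ge1$.

The constraints are
$$\mu D(x_0\pm x^i)\ge0\quad(i\le k),\qquad g^\top x-\mu x_0\ge0,$$
where $g\sim\mathcal N(0,\omega^2I_k)$ and $\omega=6\mu/k$. With probability $1-O(1/k)$, $\|g\|_1\ge3\mu$. An action with image $(1/2,\mathrm{sign}(g)/4)$ then has margin at least $\mu/4$.

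Take $s_t=\mu\|x_t\|_\infty^2$ and $L=ck^2/\mu$, and define $\nu$ by (4). The posterior of $g$ is Gaussian, with mean $\hat g_t$ and covariance at most $\omega^2I$. The increments of $\hat g_t$ have conditional second moment at most $\omega^4\|x_t\|^2\le\omega^4ks_t/\mu$. By Doob's inequality, except with probability $O(c)$,
$$\|\hat g_t\|\le\mu/(8\sqrt k)\quad\text{for all }t\le\nu+1.\tag{9}$$

Whenever $\hat g_t$ obeys this bound, any $\mathfrak G_t$-measurable action satisfies
$$M(a)\le-\mu\|x\|_\infty^2/8\tag{10}$$
with conditional probability $1-O(1/k)$. There are two cases.

- If $\|x\|_\infty\ge2x_0$, one of the first $2k$ constraints has value at most $-\mu D\|x\|_\infty/2$.
- Otherwise, $\|x\|_\infty<2x_0\le2$. Here $\hat g_t^\top x\le\mu\|x\|_\infty/8$. By Chebyshev's inequality, $(g-\hat g_t)^\top x\le\mu\|x\|_\infty/8$ except with probability $O(1/k)$. The last constraint then has value at most $-\mu\|x\|_\infty/4$.

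Applying (10) to $a_{\mathsf{out}}$, the probability that (9) holds, $\nu=\tau<\infty$ and $M(a_{\mathsf{out}})>0$ is $O(1/k)$. By Markov's inequality, the probability that (9) holds and rounds up to $\nu$ violating (10) carry charge above $L/2$ is also $O(1/k)$. Outside these events, (9) and $\nu<\tau$ imply $\mathbf S_\nu\ge L/16$. Hence
$$\mathbb P\big(\tau<\infty,\ M(a_{\mathsf{out}})>0,\ \mathbf S_\tau<L/16\big)=O(c+1/k).$$
For small $c$ and large $d_0$, this proves (b).

For (c), take $k=d-1$ and $\mathcal A=\{(x_0,x)/\sqrt d:\|x\|_\infty\le x_0\le1\}$, and keep only the last constraint. The first case above then occurs only at the origin, where (10) is trivial. The rest of the proof is unchanged. $\square$
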